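\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bp}{\beta_{POS}}
\newcommand{\bn}{\beta_{NEG}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\exc}{exc}

\title{Recovering from Unknown Bias:\\ How Much Data Do Fairness Constraints Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum and Stangl showed that an Equal Opportunity constraint can lead Empirical Risk Minimization (ERM) from biased training data to the true Bayes optimal classifier. Their theorem concerns one known disadvantaged group, uniform label noise and unlimited data. We determine when recovery is possible, and at what cost, if the learner does not know who was harmed or how badly.

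Suppose the Bayes optimal classifier lies in a class of VC dimension $d$ and satisfies Equal Opportunity at a given rate, and the harmed group is an unknown member of a family of VC dimension $v$. The label noise is arbitrary. We prove that, for every such family, the number of biased examples needed for true excess error $\epsilon$ is
\[
\Omega\big(d/\epsilon^2+d^{1/3}v^{2/3}/\epsilon^{4/3}\big)\qquad\text{and}\qquad \widetilde O\big(d/\epsilon^2+v/\epsilon\big),
\]
and that each bound is attained by some family, up to a logarithm. Thus recovery is possible exactly when $v$ is finite. Up to logarithms, biased data is as good as clean data exactly when $v=O(d/\epsilon)$. The learner is ERM subject to Equal Opportunity on a list of groups chosen from the data. It can succeed with too few examples to check the fairness of even one classifier. The upper bound extends to any class of feature-dependent biases, with metric entropy in place of $v$. Under bounded noise the rate need not be given, provided that most positive examples come from the unharmed population.
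\end{abstract}

\section{Introduction}
Classifiers that screen applicants for loans and jobs are trained on records of earlier decisions, and those records can misrepresent people. Qualified members of a group may be missing from the data, or present with the wrong label. Fairness constraints are usually seen as a cost in accuracy. Blum and Stangl \cite{BS} showed that on such data they can be a source of accuracy. In their model, ERM subject to Equal Opportunity \cite{HPS} returns the Bayes optimal classifier of the \emph{true} distribution in cases where plain ERM does not.

That result starts from a finished diagnosis: there is one known disadvantaged group, and its members are all affected in the same way. But harm may fall on a combination of attributes that nobody has named. It may compound across overlapping groups, or vary with age or location. One could impose the constraint on every group that might have been harmed, but checking so many constraints takes data.

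We ask whether fairness constraints still recover the Bayes optimal classifier without the diagnosis, and how many more examples they need than a learner with clean data.

\subsection{Summary of Results}
We keep the two mechanisms of \cite{BS}, Under-Representation Bias and Labeling Bias, and let their rates be unknown functions of an individual's attributes. About the true distribution we assume only that its Bayes optimal classifier lies in our hypothesis class and has the same true positive rate $t$ for all values of those attributes.

Our main result (Theorem \ref{thm:main}) is that \textbf{not knowing the bias is a second-order cost}. If the hypothesis class is $\cH$ and the possible biases form a class $\cW$, then ERM with suitably chosen Equal Opportunity constraints reaches true excess error $\epsilon$ from
\[
O\left(\frac{\log|\cH|}{\epsilon^2}+\frac{\log|\cW|}{\epsilon}\right)
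\]
biased examples. The first term is needed even with clean data. The theorem places no condition on the label noise or the group sizes, and the strength of the bias affects only the constant. It also tolerates approximate fairness and misspecification of both classes.

For an unknown harmed group from a family $\cG$, we prove lower bounds against all learners (Theorem \ref{thm:vc}). They show that the VC dimension of $\cG$ decides both whether recovery is possible and whether it is free. They also show that the term $\log|\cW|/\epsilon$ cannot be improved in general. Some families are cheaper. For $k$ groups with unrelated biases, the optimal sample size grows like $k^{2/3}$ (Theorem \ref{thm:groups}).

These results take the number $t$ as input. It can be replaced by $O(\epsilon^{-2}\log(1/\epsilon))$ unbiased examples, however large the two classes are. If the label noise is bounded, as in \cite{BS}, and a strict majority of the positive training examples come from the unharmed population, then neither is needed (Theorem \ref{thm:blind}). The majority threshold is sharp.

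All of our results concern sample size. We do not address running time.

\subsection{Related Work}
The model and the question come from \cite{BS}, which builds on Kleinberg and Raghavan's study of implicit bias in selection \cite{KR}. Mehrotra, Pradelski and Vishnoi \cite{MPV} treat intersectional bias in that selection setting.

The two closest successors of \cite{BS} both work with unlimited data. Sharma and Deshpande \cite{SD} observe that the bias acts on the regression function by a linear fractional map, a fact we use in Lemma \ref{lem:basic}. They extend recovery to Massart noise and to suitably robust optimal hypotheses, for two known groups and under conditions on the bias parameters. Maity, Mukherjee, Yurochkin and Sun \cite{MMYS} characterize the subpopulation shifts that a given fairness constraint undoes.

Other work corrects the labels of known groups by re-weighting or by modified losses \cite{JN,WLL}, or identifies noise rates under an irreducibility assumption \cite{BFHPS}. In our model the rates are not identifiable. Fair learning with malicious noise is studied in \cite{KL,BOSS}, and \cite{BOSS} suggests looking at adversaries between that model and the one in \cite{BS}. An adversary who picks the bias from a rich class is one of them.

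Constraints over large families of groups were introduced in \cite{KNRW,HKRR}. The uniform convergence analysis of Kearns et al.\ \cite{KNRW} uses about $(d+v)/\epsilon^2$ examples. Monteiro Paes et al.\ \cite{MSBCB} audit one fixed classifier with a sample sublinear in the number of groups.

Our proofs borrow several ideas. Using one test for each pair of candidates is the idea behind minimum distance estimates \cite{DL}. Sample splitting and second-order dependence on a nuisance function are central to orthogonal statistical learning \cite{CCD,FS}. There the nuisance is estimated consistently, which is impossible here. We absorb sampling error in a negative quadratic term as in \cite{LRS}. The exponent $2/3$, the use of heavy decoys in a lower bound, and the reduction to Poisson samples come from distribution testing \cite{BFRSW,DK,DGKPP}.

\section{Model}
An individual has features $x\in\cX$. They include attributes $z=z(x)\in\cZ$ on which the bias may depend, such as race, sex, age and address. A \emph{group} is a subset of $\cZ$. We assume the usual measurability conditions throughout.

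\subsection{True Label Generation}
The true distribution $\cD$ on $\cX\times\{0,1\}$ is arbitrary. Let $s(x)=\Pr_{\cD}(y=1\mid x)$. Fix a Bayes optimal classifier $h^*$, so that $h^*=1$ where $s>1/2$ and $h^*=0$ where $s<1/2$. The true excess error of $h:\cX\to\{0,1\}$ is
\[
\exc(h)=\Pr_{\cD}(h(x)\ne y)-\Pr_{\cD}(h^*(x)\ne y)=\E_{\cD}[(h^*-h)(2s-1)].
\]
\begin{defn}
The classifier $h^*$ is \textbf{fair at rate $t$} if $\E_{\cD}[y(h^*(x)-t)\mid z]=0$ almost surely. In words, its true positive rate is $t$ for every value of $z$.
\end{defn}
The distributions of \cite{BS} have this property with $\cZ=\{A,B\}$. We do not assume equal base rates.

\subsection{Biased Training Data}
The bias is given by three functions $\bp,\bn,\nu$. An example is drawn from $\cD$. It is kept with probability $\bp$ if it is positive and with probability $\bn$ if it is negative. A positive example that is kept is then relabeled as negative with probability $\nu$. The training distribution $P$ is the law of the resulting example, given that it is kept. \emph{From now on, $\E$ without a subscript refers to $P$.}

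The three functions depend only on $z$ unless we say otherwise. We fix a known $b\in(0,1/2]$ and assume $\bp,\bn,1-\nu\in[b,1]$. The constants $C$, $c$ and those hidden in $O(\cdot)$ may depend on $b$. Define the \emph{correction weight}
\[
w^*=\frac{\bp+\bn}{\bp(1-\nu)}\in[1,B],\qquad B=2/b^2 .
\]
Where there is no bias, $w^*=2$. A \emph{bias model} is a class $\cW$ of functions into $[1,B]$ that is meant to contain $w^*$. We have four examples in mind.
\begin{enumerate}
\item \textbf{Hidden Group Bias} over a family $\cG$. The three rates take unknown constant values on an unknown group $G\in\cG$, and there is no bias outside $G$.
\item \textbf{Unrelated Groups.} Here $|\cZ|=k$, and the rates are arbitrary functions of $z$.
\item \textbf{Compounding Bias.} There are $q$ overlapping groups. Membership in each one multiplies $\bp$, $\bn$ and $1-\nu$ by that group's own factors in $[b,1]$.
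\item \textbf{Smooth Bias.} The rates are $1$-Lipschitz functions on $\cZ=[0,1]^q$, with $q$ fixed.
\end{enumerate}

\subsection{Fairness Interventions}
For a classifier $h$ and a bounded function $f$, let
\[
V(h,f)=\E[y\,(h(x)-t)f(x)].
\]
If $f$ is the indicator of a group, then $V(h,f)=0$ says that $h$ has true positive rate $t$ on that group in the training distribution. A general $f$ gives a linear combination of such conditions.

\begin{defn}
\textbf{Equal Opportunity ERM} on a list $F$ of functions, with tolerance $\tau$, minimizes empirical error over those $h\in\cH$ for which the empirical value of $V(h,f)$ lies in $[-\tau,\tau]$ for every $f\in F$.
\end{defn}

\begin{defn}
The \textbf{sample complexity of recovery} $N(\cG,d,\epsilon)$ is the least $n$ with the following property. For every $\cX$, every $\cH$ of VC dimension at most $d$, and every $t$, some learner maps $n$ training examples to a classifier with $\exc\le\epsilon$, with probability at least $0.99$, whenever $h^*\in\cH$ is fair at rate $t$ and the data has Hidden Group Bias over $\cG$. The output need not lie in $\cH$.
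\end{defn}

\section{Recovery Behavior Across Bias Models}\label{sec:behavior}
This section explains the assumptions and the learner. The proofs are in Sections \ref{sec:main} and \ref{sec:lower}.

\subsection{What Must Be Assumed}\label{sec:need}
Let $x=z\in\{1,2\}$, and describe each point by its unnormalized masses of (positive, negative) examples.

Suppose both points have training masses $(6,9)$. Either one could have been subject to $\bp=1/2$ and have true masses $(12,9)$. The two explanations have opposite Bayes optimal classifiers with the same overall true positive rate. So without a fairness assumption, no amount of data suffices.

Now suppose the training masses are $(6,4)$ and $(6,9)$. If the second point has $\bp=1/2$, then $h^*\equiv1$. If instead the first has $\bn=1/2$, then $h^*\equiv0$. Both classifiers are fair, at different rates. So something must determine $t$. In this example the noise is bounded, and exactly half of the positive training examples come from the unharmed point.

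\subsection{Re-Weighting, and Equal Opportunity on Every Group}
If $w^*$ were known, we could maximize $\E[h(w^*y-1)]$, and the maximizer would be $h^*$. But $w^*$ is not determined by $P$. For instance, a change in $\bp$ can be absorbed into $\cD$, with $h^*$ still optimal and fair, as long as no $s(x)$ crosses $1/2$.

Equal Opportunity makes $w^*$ irrelevant. Among classifiers with $V(h,w^*-2)=0$, the objective above differs from training accuracy by a constant. So it suffices to impose $V(h,w-2)\approx0$ for every $w\in\cW$. By uniform convergence this takes $O(\log(|\cH||\cW|)/\epsilon^2)$ examples. Checking these constraints is that expensive: Section \ref{sec:coord} gives a family of VC dimension $v$ on which auditing a single classifier takes $\Omega(v/\epsilon^2)$ examples.

\subsection{Equal Opportunity on a Learned List}
Far fewer constraints are enough. To rule out a bad classifier $g$, we need only one weight function under which $h^*$ beats $g$. We call it a \emph{witness}. For each ordered pair $(h,g)$, the learner uses a first sample to find a weight function that favors $h$ over $g$. It then runs Equal Opportunity ERM on a second sample, with only these $|\cH|^2$ constraints. The size of the second sample does not depend on $\cW$.

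The point is that witnesses can be found at a fast rate. On the region where $g$ and $h^*$ disagree, the distance between the observed label frequency and $1/w^*$ is controlled by the excess error of $g$. Hence least squares on that region estimates $w^*$ with squared error $O(\exc(g))$, plus a term of order $\log(|\cH||\cW|)/n$. The estimate is not consistent. But it is poor only when $g$ is poor, and then a rough estimate suffices.

\section{Main Results}\label{sec:main}
Throughout, $\epsilon,\delta\in(0,1/2)$. For finite $\cH$, let $\ell$ be any number with $\ell\ge\ln(2|\cH|/\delta)$.

\begin{thm}[Any bias model]\label{thm:main}
Let $\cH$ and $\cW$ be finite and let $t\in[0,1]$. There is a learner that draws
\[
C\left(\frac{\ell}{\epsilon^2}+\frac{\ln|\cW|}{\epsilon}\right)
\]
training examples, builds a list of at most $|\cH|^2$ functions from some of them, and runs Equal Opportunity ERM on the rest, with the following guarantee. Let $\cD$ and the bias be arbitrary; the rates may depend on all of $x$. Let $h^\circ\in\cH$ satisfy $|V(h^\circ,w)|\le\epsilon$ for all $w\in\cW\cup\{1\}$. Then with probability at least $1-\delta$ the output $\hat h$ satisfies
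\[
\exc(\hat h)\le C\Big(\epsilon+\exc(h^\circ)+\min_{w\in\cW}\E|w-w^*|\Big).
\]
In particular, if the bias and the members of $\cW$ depend only on $z$, $w^*\in\cW$, and $h^*\in\cH$ is fair at rate $t$, then $\exc(\hat h)\le C\epsilon$.
\end{thm}

\begin{thm}[Hidden Group Bias]\label{thm:vc}
Let $d\ge1$ and let $\epsilon$ be below an absolute constant. Every nonempty family $\cG$ of VC dimension $v\le\infty$ satisfies
\begin{equation}\label{eq:vc}
c\left(\frac d{\epsilon^2}+\frac{d^{1/3}v^{2/3}}{\epsilon^{4/3}}\right)\le N(\cG,d,\epsilon)\le C\left(\frac d{\epsilon^2}+\frac v\epsilon\right)\log\frac1\epsilon .
\end{equation}
Moreover, for every finite $v\ge1$:
\begin{enumerate}
\item[(a)] some family of VC dimension $v$ has $N(\cG,d,\epsilon)\ge c\,(d/\epsilon^2+v/\epsilon)$;
\item[(b)] the family of all subsets of $v$ points meets the lower bound in \eqref{eq:vc} up to a factor $O(\log(v/\epsilon))$.
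\end{enumerate}
The lower bounds hold even if the true base rate is the same for every $z$.
\end{thm}

The lower bound in \eqref{eq:vc} equals $c\,(d/\epsilon^2)(1+(v\epsilon/d)^{2/3})$. So the two bounds leave the clean-data cost $d/\epsilon^2$ at the same point, $v\approx d/\epsilon$.

The next theorem does not give $t$ to the learner. For $w\in\cW$, let $U_w=\{x:w(x)=2\}$ be the set that $w$ leaves uncorrected.

\begin{thm}[Unknown rate]\label{thm:blind}
Suppose $h^*$ is fair at an unknown rate and $|2s-1|\ge\gamma>0$ everywhere. Let $\cH$ be finite, and let $\cW$ be a finite class of functions of $z$. Suppose some $h^\circ\in\cH$ and $w^\circ\in\cW$ satisfy $P(h^\circ\ne h^*)\le\epsilon$, $\E|w^\circ-w^*|\le\epsilon$, and
\[
P(y=1,\ x\in U_{w^\circ})\ge P(y=1,\ x\notin U_{w^\circ})+\gamma .
\]
Then a learner given $\gamma$ and $O(\ell/\epsilon^2+\ln|\cW|/\epsilon)$ training examples achieves $\exc=O(\epsilon)$ with probability at least $1-\delta$. The constants depend on $b$ and $\gamma$.
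\end{thm}

For Hidden Group Bias this gives the upper bound in \eqref{eq:vc} without knowledge of $t$, whenever the noise is bounded and the true mass of positives outside $G$ exceeds that inside $G$ by a constant. The second example in Section \ref{sec:need} shows that the majority must be strict.

\begin{thm}[Unrelated Groups]\label{thm:groups}
Let $|\cZ|=k$, let $\cH$ be finite, and let $h^*\in\cH$ be fair at a known rate. Equal Opportunity ERM on a learned list achieves $\exc=O(\epsilon)$ with probability at least $1-\delta$ from $O(\ell/\epsilon^2+\ell^{1/3}k^{2/3}/\epsilon^{4/3})$ training examples.
\end{thm}

The lower bound in \eqref{eq:vc} uses classes of size $2^d$, so for $\delta=0.01$ this is optimal up to a constant. Testing whether one bit is independent of $z$, with failure probability $e^{-\ell}$, requires the same two terms and a further $\sqrt{k\ell}/\epsilon^2$ \cite{DGKPP}. Recovery avoids that term. Table \ref{tab:summary} collects the bounds.

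\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Bias model & Examples that suffice & Lower bound\\
\midrule
No bias & $d/\epsilon^2$ & matching\\
Hidden Group & $d/\epsilon^2+v/\epsilon$ & matching for some $\cG$\\
Unrelated Groups & $d/\epsilon^2+d^{1/3}k^{2/3}/\epsilon^{4/3}$ & matching\\
Compounding & $d/\epsilon^2+q/\epsilon$ & \\
Smooth & $d/\epsilon^2+1/\epsilon^{q+1}$ & \\
Any function of $z\in\mathbb R^q$ & consistent as $n\to\infty$ & no uniform bound exists\\
\bottomrule
\end{tabular}
\caption{Sample sizes for true excess error $\epsilon$, up to logarithmic factors, when $\cH$ has VC dimension $d$.}
\label{tab:summary}
\end{table}

\subsection{Proof of Main Theorem}
We first express true error in terms of the training distribution. We then show that witnesses suffice, and finally that they can be found. Let
\[
\tilde s(x)=P(y=1\mid x),\qquad R(h)=\E[(h^*-h)(w^*y-1)].
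\]

\begin{lem}\label{lem:basic}
The function $w^*\tilde s-1$ has the sign of $2s-1$, and $b|2s-1|\le|w^*\tilde s-1|\le B$. For every $h$,
\[
R(h)=\E\big[|h-h^*|\,|w^*\tilde s-1|\big]\qquad\text{and}\qquad b\exc(h)\le R(h)\le\exc(h)/b .
\]
These statements hold even if the rates depend on all of $x$. If they depend only on $z$ and $h^*$ is fair at rate $t$, then $V(h^*,f)=0$ for every bounded function $f$ of $z$.
\end{lem}
\begin{proof}
An individual with features $x$ is kept with probability $\rho=\bp s+\bn(1-s)\in[b,1]$, and $\rho\tilde s=\bp(1-\nu)s$. Therefore
\[
\rho\,(w^*\tilde s-1)=(\bp+\bn)s-\rho=\bn(2s-1).
\]
Together with $w^*\le B$, this gives the first sentence and the formula for $R$. The law of $x$ under $P$ has density $\rho/\bar\rho$ with respect to its law under $\cD$, where $\bar\rho=\E_\cD\rho\in[b,1]$. So $R(h)=\E_\cD[\bn(h^*-h)(2s-1)]/\bar\rho$. The integrand is nonnegative, which gives the comparison with $\exc$. Finally,
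\[
V(h^*,f)=\E_\cD[\bp(1-\nu)f\,y(h^*-t)]/\bar\rho ,
\]
and this vanishes on conditioning on $z$.
\end{proof}

For a pair $(h,g)$ we always write $\phi=h-g$. The lemma gives
\begin{equation}\label{eq:pair}
\E[\phi(w^*y-1)]=R(g)-R(h),\qquad \E\big[|\phi|\,|w^*\tilde s-1|\big]\le R(g)+R(h).
\end{equation}

\begin{lem}[Witnesses suffice]\label{lem:witness}
Let $F$ be a fixed list of at most $|\cH|^2$ functions, each bounded in absolute value by $\Gamma\ge1$. Let $h^\circ\in\cH$ satisfy $|V(h^\circ,f)|\le5\epsilon$ for all $f\in F$. Suppose that for every $g\in\cH$ there is a function $u$ with $u-2\in F$ and
\begin{equation}\label{eq:witness}
\E[(h^\circ-g)(uy-1)]\ge R(g)/2-\kappa .
\end{equation}
Then Equal Opportunity ERM on $F$, with tolerance $6\epsilon$ and $C\Gamma^2\ell/\epsilon^2$ examples, returns $\hat h$ with $R(\hat h)\le2\kappa+28\epsilon$, with probability at least $1-\delta/2$.
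\end{lem}
\begin{proof}
Let $L(h)=P(h(x)\ne y)$. By Hoeffding's inequality and a union bound, all $L(h)$ and all $V(h,f)$ are estimated to within $\epsilon$. Then $h^\circ$ is feasible. Hence $L(\hat h)\le L(h^\circ)+2\epsilon$, and $|V(\hat h,f)|\le7\epsilon$ for all $f\in F$. Let $u$ be the witness for $g=\hat h$. Since $L(\hat h)-L(h^\circ)=\E[(h^\circ-\hat h)(2y-1)]$,
\[
\E[(h^\circ-\hat h)(uy-1)]=L(\hat h)-L(h^\circ)+V(h^\circ,u-2)-V(\hat h,u-2)\le14\epsilon .
\]
Now apply \eqref{eq:witness}.
\end{proof}

To find witnesses, draw a first sample of size $C(\ell+\ln|\cW|)/\epsilon$, and let $\Eh$ denote averages over it. We use Bernstein's inequality in the following form. Fix constants $K,a>0$, and a collection of polynomially many (in $|\cH||\cW|$) functions $\xi$, each with $|\xi|\le K$ and $\E\xi^2\le K\sigma_\xi^2$. With probability at least $1-\delta/4$, all of them satisfy
\begin{equation}\label{eq:bern}
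|\Eh\xi-\E\xi|\le O(\sigma_\xi\sqrt\epsilon+\epsilon)\le a\sigma_\xi^2+O(\epsilon).
\end{equation}

Let $a_0=1/(32B^4)$ and $\cW-\cW=\{w-w':w,w'\in\cW\}$. For each ordered pair $(h,g)$, compute
\[
\hat w\in\operatorname*{argmin}_{w\in\cW}\ \Eh\big[|\phi|(y-1/w)^2\big],\qquad
\hat\psi\in\operatorname*{argmax}_{\psi\in\cW-\cW}\ \Eh\big[\phi y\psi-a_0|\phi|\psi^2\big],
\]
and set $u_{h,g}=\hat w+\hat\psi$.

\begin{lem}[Witnesses can be found]\label{lem:find}
Fix $h^\circ\in\cH$ and $w^\circ\in\cW$, and let $\bar\epsilon=\epsilon+R(h^\circ)+\E|w^\circ-w^*|$. With probability at least $1-\delta/2$, for every $g\in\cH$ the function $u_{h^\circ,g}$ satisfies \eqref{eq:witness} with $\kappa=O(\bar\epsilon)$.
\end{lem}
\begin{proof}
Let $\phi=h^\circ-g$ and $\|f\|^2=\E[|\phi|f^2]$. We use \eqref{eq:bern} twice, each time for all $g$ at once.

\emph{Least squares.} For $w\in\cW$, let $\xi=|\phi|\big((y-1/w)^2-(y-\tilde s)^2\big)$. Then $\E\xi=\|1/w-\tilde s\|^2$ and $|\xi|\le2|\phi||1/w-\tilde s|$. Apply \eqref{eq:bern} with $\sigma_\xi^2=\E\xi$ and $a=1/2$. Since $\hat w$ minimizes $\Eh\xi$,
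\[
\|1/\hat w-\tilde s\|^2\le3\|1/w^\circ-\tilde s\|^2+O(\epsilon).
\]
The quantity $|1/w^\circ-\tilde s|$ is at most $1$. It is also at most $|w^\circ\tilde s-1|\le|w^*\tilde s-1|+|w^\circ-w^*|$. So \eqref{eq:pair} gives $\|1/w^\circ-\tilde s\|^2\le R(g)+\bar\epsilon$. Using $|\hat w-w^\circ|\le B^2|1/\hat w-1/w^\circ|$, we obtain
\begin{equation}\label{eq:ls}
\|\hat w-w^\circ\|^2\le2B^4\big(\|1/\hat w-\tilde s\|^2+\|1/w^\circ-\tilde s\|^2\big)\le8B^4R(g)+O(\bar\epsilon).
\end{equation}

\emph{The adjustment $\hat\psi$.} For $\psi\in\cW-\cW$, let $\xi_\psi=\phi y\psi-a_0|\phi|\psi^2$, so that $|\xi_\psi|\le2|\phi||\psi|$. Apply \eqref{eq:bern} with $\sigma_\xi^2=\|\psi\|^2$ and $a=a_0$. For every $\psi$,
\[
\E[\phi y\psi]-2a_0\|\psi\|^2-O(\epsilon)\ \le\ \Eh\xi_\psi\ \le\ \E[\phi y\psi]+O(\epsilon).
\]
Compare the maximizer $\hat\psi$ with $w^\circ-\hat w\in\cW-\cW$. By \eqref{eq:ls} and the choice of $a_0$,
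\[
\E[\phi y\hat\psi]\ge\E[\phi y(w^\circ-\hat w)]-R(g)/2-O(\bar\epsilon).
\]
Add $\E[\phi(\hat wy-1)]$ to both sides:
\[
\E[\phi(u_{h^\circ,g}\,y-1)]\ge\E[\phi(w^\circ y-1)]-R(g)/2-O(\bar\epsilon).
\]
By \eqref{eq:pair}, the first term on the right is at least $R(g)-\bar\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $F=\{u_{h,g}-2:h,g\in\cH\}$. Each member has the form $w+w'-w''-2$ with $w,w',w''\in\cW$. So it is bounded by $2B$ and satisfies $|V(h^\circ,f)|\le5\epsilon$. Apply Lemma \ref{lem:find} with the best $w^\circ$, and then Lemma \ref{lem:witness} on a fresh sample. This gives $R(\hat h)=O(\bar\epsilon)$, and Lemma \ref{lem:basic} converts between $R$ and $\exc$. For the last sentence of the theorem, take $h^\circ=h^*$ and use the last part of Lemma \ref{lem:basic}.
\end{proof}

Changing $t$ by $\epsilon/B$ changes each $V(h^\circ,w)$ by at most $\epsilon$. So if $t$ is unknown, we can run the learner for $O(1/\epsilon)$ equally spaced rates, and one of the outputs is good. By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/(\epsilon\delta)))$ examples from $\cD$ suffice to choose among them.

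\subsection{Recovery When the Rate Is Unknown}
We prove Theorem \ref{thm:blind}. Each hypothesis must name a bias that would explain its disagreements with each rival. Two such explanations leave a common set uncorrected. The rivals must nearly agree on that set, which forces their rates to agree.

Draw a first sample of size $C(\ell+\ln|\cW|)/\epsilon$. Discard every $w$ with $\Eh[y(2\cdot\one_{U_w}-1)]<\gamma/2$. By Hoeffding's inequality these averages are all accurate to within $\gamma/4$. So $w^\circ$ survives, and any two survivors satisfy
\begin{equation}\label{eq:overlap}
\E[y\one_{U_w\cap U_{w'}}]\ge\E[y(\one_{U_w}+\one_{U_{w'}}-1)]\ge\gamma/4 .
\end{equation}

Let $a=b\gamma/4$. Let $\mathcal Q$ consist of $\cX$ and all the sets $U_w\cap U_{w'}$ with $w,w'\in\cW$. For a large constant $K_0$, say that a survivor $w$ \emph{explains $h$ against $g$} if
\[
\Eh\big[\one_Q\big(\phi(wy-1)-2a|\phi|\big)\big]\ge-K_0\epsilon\qquad\text{for all }Q\in\mathcal Q .
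\]
By \eqref{eq:bern}, each of these averages is within $a\E[\one_Q|\phi|]+O(\epsilon)$ of its mean. Hence every explanation satisfies
\begin{equation}\label{eq:explain}
\E[\one_Q\,\phi(wy-1)]\ge a\E[\one_Q|\phi|]-O(\epsilon)\qquad\text{for all }Q\in\mathcal Q.
\end{equation}
Now take $h=h^\circ$ and $w=w^\circ$. Wherever $h^\circ=h^*$, Lemma \ref{lem:basic} gives $\phi(w^*\tilde s-1)\ge4a|\phi|$. So each mean is at least $2a\E[\one_Q|\phi|]-O(\epsilon)$. If $K_0$ is large enough, $w^\circ$ therefore explains $h^\circ$ against every $g$.

Let $\cH_0$ be the set of hypotheses that have an explanation against every member of $\cH$. For each pair $h,g\in\cH_0$, fix an explanation $w$ of $h$ against $g$ and an explanation $w'$ of $g$ against $h$. Put $w-w'$ and $\one_{U_w\cap U_{w'}}$ on the list $F$. A second sample of size $O(\ell/\epsilon^2)$ estimates $\E[yf]$ and $\E[ygf]$ to within $\epsilon$ for all $f\in F$ and $g\in\cH$.

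Output any $g\in\cH_0$ for which there is a rate $t_g\in[0,1]$ such that the estimate of $\E[y(g-t_g)f]$ has absolute value at most $(B+2)\epsilon$ for all $f\in F$. By Lemma \ref{lem:basic}, $h^\circ$ qualifies with the true rate $t$.

Consider the pair $(h^\circ,g)$, where $g$ is the output. Let $w,w'$ be its two explanations and let $U=U_w\cap U_{w'}$. Adding the two instances of \eqref{eq:explain} gives
\begin{equation}\label{eq:added}
\E[\one_Q\,\phi y(w-w')]\ge2a\E[\one_Q|\phi|]-O(\epsilon).
\end{equation}
Both classifiers pass the final test, so
\begin{equation}\label{eq:rates}
\E[\phi yf]=(t-t_g)\E[yf]\pm O(\epsilon)\qquad\text{for all }f\in F.
\end{equation}
Since $w=w'$ on $U$, taking $Q=U$ in \eqref{eq:added} gives $\E[\one_U|\phi|]=O(\epsilon)$. Then \eqref{eq:rates} with $f=\one_U$, together with \eqref{eq:overlap}, gives $|t-t_g|=O(\epsilon)$. Next, \eqref{eq:rates} with $f=w-w'$ gives $\E[\phi y(w-w')]=O(\epsilon)$. Finally, taking $Q=\cX$ in \eqref{eq:added} gives $\E|\phi|=O(\epsilon)$. Thus $R(g)\le B\cdot P(g\ne h^*)=O(\epsilon)$. \qed

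\subsection{Recovery for Unrelated Groups}\label{sec:groups}
We prove Theorem \ref{thm:groups}. Here the first sample may miss most groups. We compensate by letting the witnesses take large values on the groups that it does see. Set
\[
n=\big\lceil\ell/\epsilon^2+\ell^{1/3}k^{2/3}/\epsilon^{4/3}\big\rceil,\qquad\Lambda=2B^4\epsilon\sqrt{n/\ell}.
\]
Then $\Lambda\ge2B^4$ and $k/(\Lambda n)\le\epsilon$. For later use we assume only that some $h^\circ\in\cH$ has $P(h^\circ\ne h^*)\le\epsilon/(2\Lambda)$. This implies $R(h^\circ)\le\epsilon$.

Draw a first sample of size $\mathrm{Poi}(n)$, which is $O(n)$ with probability at least $1-\delta/4$. For a pair $(h,g)$ and a group $z$, consider the examples from $z$ with $\phi\ne0$. Let $\hat Y_z$ and $\hat A_z$ be their averages of $y$ and of $\phi y$, or $0$ if there are no such examples. Define
\[
\hat w_z=\frac1{\max(\hat Y_z,1/B)},\qquad u_{h,g}(z)=\hat w_z+\Lambda\hat A_z .
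\]
The functions $f=u_{h,g}-2$ are bounded by $\Gamma=2\Lambda$, and $|V(h^\circ,f)|\le\epsilon$ by Lemma \ref{lem:basic}. Also $\Gamma^2\ell/\epsilon^2=O(n)$. By Lemma \ref{lem:witness}, it remains to prove \eqref{eq:witness} with $\kappa=O(\epsilon)$.

Fix $g$ and let $\phi=h^\circ-g$. Let $q_z=P(z(x)=z,\ \phi\ne0)$, and ignore groups with $q_z=0$. Let $Y_z$ and $A_z$ be the means of $y$ and $\phi y$ conditional on this event. Put $\lambda_z=nq_z$ and $R_z=\E[\one_{z(x)=z}|\phi||w^*\tilde s-1|]$. By \eqref{eq:pair}, $\sum_zR_z\le R(g)+\epsilon$ and
\begin{equation}\label{eq:sum}
\E[\phi(u_{h^\circ,g}\,y-1)]=R(g)-R(h^\circ)+\sum_zX_z,\qquad X_z=q_zA_z\big(\hat w_z-w^*_z+\Lambda\hat A_z\big).
\end{equation}
The $X_z$ are independent functions of the first sample. Write $\mathbf E$ for expectation over that sample.

\emph{Tails.} Each of $\hat Y_z,\hat A_z$ averages $J\sim\mathrm{Poi}(\lambda_z)$ independent terms in $[-1,1]$. For $0<r\le2$, Hoeffding's inequality given $J$ yields
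\begin{equation}\label{eq:tail}
\Pr(|\hat Y_z-Y_z|\ge r)\le2\,\mathbf Ee^{-Jr^2/2}=2e^{-\lambda_z(1-e^{-r^2/2})}\le2e^{-\lambda_zr^2/5},
\end{equation}
and likewise for $\hat A_z$. Larger deviations are impossible. Integrating gives $\mathbf E|\hat Y_z-Y_z|\le4/\sqrt{\lambda_z}$.

\emph{Means.} We have $\mathbf E\hat A_z=\omega_zA_z$, where $\omega_z=1-e^{-\lambda_z}\ge\min(\lambda_z,1)/2$. With $D_z=|\mathbf E\hat w_z-w^*_z|$,
\[
\mathbf EX_z\ge q_z\big(\Lambda\omega_zA_z^2-|A_z|D_z\big)\ge-\frac{q_zD_z^2}{4\Lambda\omega_z}.
\]
If $\lambda_z\le1$, we use $D_z\le B$ and get $\mathbf EX_z\ge-B^2/(2\Lambda n)$.

Suppose $\lambda_z>1$. The map $Y\mapsto1/\max(Y,1/B)$ is $B^2$-Lipschitz and sends $1/w_z^*$ to $w_z^*$. So $D_z\le B^2(|Y_z-1/w^*_z|+4/\sqrt{\lambda_z})$. Moreover $q_z(Y_z-1/w_z^*)^2\le q_z|Y_z-1/w_z^*|\le R_z$. Hence $\mathbf EX_z\ge-(B^4/\Lambda)(R_z+16/n)$.

This last bound therefore holds in both cases. Summing it gives $\sum_z\mathbf EX_z\ge-R(g)/2-O(\epsilon)$.

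\emph{Fluctuations.} Call $X$ $\sigma$-sub-Gaussian if $\Pr(|X|\ge r)\le2e^{-r^2/\sigma^2}$ for all $r>0$. Centering changes $\sigma$ by at most a constant factor, and a sum of independent centered $\sigma_z$-sub-Gaussian variables is $O((\sum\sigma_z^2)^{1/2})$-sub-Gaussian \cite[Section 2.6]{Ver}.

The variable $X_z$ differs from a constant by at most $\Lambda q_z(|\hat Y_z-Y_z|+|\hat A_z-A_z|)$. By \eqref{eq:tail}, $X_z-\mathbf EX_z$ is $O(\Lambda\sqrt{q_z/n})$-sub-Gaussian. The sum is thus $O(\Lambda/\sqrt n)$-sub-Gaussian. With probability at least $1-\delta/4$, for all $g$ at once, $\sum_zX_z$ is within $O(\Lambda\sqrt{\ell/n})=O(\epsilon)$ of its mean. Substituting in \eqref{eq:sum} proves \eqref{eq:witness}. \qed

\subsection{Infinite Classes}
Take a class of VC dimension $d$ and a number $\alpha\in(0,1/2)$. Draw $O((d\log(1/\alpha)+\log(1/\delta))/\alpha)$ extra training examples, and keep one member of the class for each way of labeling them. With probability at least $1-\delta$, every member disagrees with some kept member on $P$-mass at most $\alpha$. This is the $\epsilon$-net theorem \cite{BEHW} applied to symmetric differences. By Sauer's lemma, the logarithm of the size of this \emph{$\alpha$-cover} is $O(d\log(1/\alpha)+\log(1/\delta))$.

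\emph{Upper bound in \eqref{eq:vc}.} Take $\epsilon/(2B)$-covers of $\cH$ and $\cG$. Let $\cW$ consist of the functions that equal $2$ outside a set of the cover and, inside it, equal a constant from an $\epsilon/2$-grid of $[1,B]$. Some $w^\circ\in\cW$ has $\E|w^\circ-w^*|\le\epsilon$. By Lemma \ref{lem:basic}, the cover element $h^\circ$ nearest to $h^*$ has $R(h^\circ)\le\epsilon$ and $|V(h^\circ,w)|\le\epsilon$ for all $w\in\cW\cup\{1\}$. Apply Theorem \ref{thm:main} and rescale $\epsilon$.

The same covers serve for Theorem \ref{thm:blind}. The bias removes positive labels only inside $G$, so a majority of true positives outside $G$ remains a majority in training. Passing to the cover costs at most $\epsilon$ of its margin.

\emph{Theorem \ref{thm:vc}(b).} Use Section \ref{sec:groups} with $k=v$ and $\ell=Cd\log(k/\epsilon)$. The required radius is $\alpha=\epsilon/(2\Lambda)=\Theta(\sqrt{\ell/n})$, which is at least $c\epsilon/k$. So this $\ell$ is valid for the cover. Building the cover takes $O(\ell/\alpha)=O(n)$ examples.

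\emph{The other rows of Table \ref{tab:summary}.} For Compounding Bias, round the logarithms of the $3q$ factors to multiples of $c\epsilon/q$ and clip the resulting weights to $[1,B]$. This gives $\ln|\cW|=O(q\log(q/\epsilon))$. For Smooth Bias, the standard uniform cover of Lipschitz functions gives $\ln|\cW|=O(\epsilon^{-q})$.

For arbitrary bias on $\mathbb R^q$, enumerate the $[1,B]$-valued functions that take rational values on finitely many dyadic boxes and equal $2$ elsewhere. They approximate every $w^*$ in $L^1(P)$. Given $n$ examples, apply Theorem \ref{thm:main} with the first $n$ of these functions, a cover of $\cH$, $\epsilon=n^{-1/3}$ and $\delta=1/n$. The excess error tends to zero in probability.

\section{Lower Bounds}\label{sec:lower}
We complete the proof of Theorem \ref{thm:vc}. Set $\theta=10^7\epsilon$, and assume $\epsilon$ is small enough that $\theta\le1/8$. We will use the fact that a $[0,1]$-valued variable with mean at least $\mu$ is at least $\mu/2$ with probability at least $\mu/2$.

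The term $d/\epsilon^2$ is the usual one. Take a single value of $z$, no bias, and $x$ uniform on $d$ pairs of points. Let $\cH$ be the $2^d$ classifiers that accept exactly one point of each pair. Choose $h^*$ uniformly from $\cH$, and let $y=h^*(x)$ with probability $1/2+\theta$. Then $t=1/2+\theta$ for every choice. Switching $h^*$ on one pair changes the law of $n$ examples by $O(n\theta^2/d)$ in KL divergence. If $n\le cd/\theta^2$, Pinsker's inequality shows that each point is misclassified with probability at least $1/4$. So $\exc\ge\theta/4$ with probability at least $1/8$.

\subsection{Two Kinds of Cells}
Let $x=(z,\xi)$ with $\xi\in\{\oplus,\ominus,\odot\}\cup\{\pm1\}^M$. Let $\cH=\{h_1,\dots,h_M\}$, where $h_i$ accepts $\oplus$, rejects $\ominus$ and $\odot$, and accepts a cube point $\sigma\in\{\pm1\}^M$ exactly when $\sigma_i=+1$. The VC dimension of $\cH$ is at most $\log_2M$.

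Call each value of $z$ a \emph{cell}. Fix $m>0$, let $m'=\max(m,1)$, and let $h_i$ be the intended Bayes optimal classifier. A cell is either \emph{active}, with its own vector $\sigma$, or a \emph{decoy}. Its unnormalized (positive, negative) training masses are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Active & Decoy\\
\midrule
$\oplus$ & $\big(m(1-\sigma_i\theta),\ 3m/4\big)$ & $(m',\ 3m'/4)$\\
$\ominus$ & $\big(m(1+\sigma_i\theta),\ 13m/4\big)$ & $(m',\ 13m'/4)$\\
cube & $(2m\theta,\ 9m\theta/4)$, all at $\sigma$ & $(2,\ 2)$, spread uniformly\\
$\odot$ & $(0,\ 7m\theta/4)$ & $(0,\ 2)$\\
\bottomrule
\end{tabular}
\end{center}
The harmed group consists of the active cells with $\sigma_i=+1$, and its rates are $(\bp,\bn,\nu)=(1,1/2,1/3)$. In those cells, training masses $(a,a')$ arise from true masses $(3a/2,\ 2a'-a)$, which are nonnegative. In all other cells the true masses equal the training masses.

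\begin{lem}\label{lem:cells}
In every cell, $h_i$ is Bayes optimal, its true positive rate is $1/2$, and the true base rate is $1/3$. The true mass of a cell is at most twice its training mass. Disagreeing with $h_i$ at the cube point of an active cell adds at least $m\theta/4$ to the unnormalized true error.
\end{lem}
\begin{proof}
The cube point of an active cell has true masses $(2m\theta,9m\theta/4)$ if $\sigma_i=-1$, and $(3m\theta,5m\theta/2)$ if $\sigma_i=+1$. The cube points of a decoy are ties. Since $\theta\le1/8$, true positives outweigh true negatives at $\oplus$ in every cell, and the reverse holds at $\ominus$ and $\odot$.

In an active cell, $h_i$ accepts positive training mass $m(1+\theta)$ out of $2m(1+\theta)$, for either sign. In a decoy it accepts $m'+1$ out of $2m'+2$. The bias does not change these ratios. Every cell has total training masses of the form $(a,2a)$. Its total true masses are therefore $(a,2a)$ or $(3a/2,3a)$.
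\end{proof}

\subsection{A Lower Bound for Every Family}
Let $\cG$ shatter $k$ points, and use these points as the cells. Any set of cells can then be the harmed group. We may assume $k\ge d/\theta$, since otherwise $d^{1/3}k^{2/3}/\epsilon^{4/3}\le d/\epsilon^2$. For a small absolute constant $c_1$, set
\[
M=2^d,\qquad m=c_1(d/k)^{1/3}\theta^{-4/3},\qquad p=\min(m,1)/2 .
\]
Then $m\theta\le c_1$ and $km^3\theta^4=c_1^3d$. Also $km\ge c_1/\theta^2\ge1000$ for small $\epsilon$. We show that $km=c_1d^{1/3}k^{2/3}\theta^{-4/3}$ examples do not suffice.

Choose $i$ uniformly. Independently, make each cell a decoy with probability $p$, and otherwise make it active with a uniform $\sigma$. Give the learner a Poisson sample whose intensity is the table of training masses. Its total intensity is at least $6km$. By Chebyshev's inequality it has at least $km$ points with probability at least $0.999$, and in random order these are independent draws from $P$. So it is enough to show that any learner using the Poisson sample has $\exc>\epsilon$ with probability greater than $0.011$.

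Let $P_i$ be the law of the data from one cell, given $i$. Let $Q$ be the law obtained when the sign $\sigma_i$ in the rows $\oplus,\ominus$ is replaced by an independent random sign. It does not depend on $i$.

\begin{lem}\label{lem:chi}
$\mathrm{KL}(P_i\|Q)\le\chi^2(P_i\|Q)=O(m^3\theta^4)$.
\end{lem}
\begin{proof}
Call examples at $\oplus,\ominus$ \emph{common} and all others \emph{rare}. Let $\mathbf c$ be the vector of the four common counts. Let $\pi_+$ and $\pi_-$ be its laws in an active cell with $\sigma_i=\pm1$. Let $\pi_0$ be its law with $\sigma_i$ replaced by $0$, and $\pi'$ its law in a decoy. Put $\bar\pi=(\pi_++\pi_-)/2$ and $\Delta=(\pi_+-\pi_-)/2$. Direct calculation with Poisson laws gives
\begin{align}
\sum_{\mathbf c}\frac{\Delta^2}{\pi_0}&=\sinh(2m\theta^2)=O(m\theta^2),\label{eq:p1}\\
\sum_{\mathbf c}\frac{\Delta^2}{\bar\pi}&\le\sum_{\mathbf c}(\sqrt{\pi_+}-\sqrt{\pi_-})^2=2-2e^{-m(\sqrt{1+\theta}-\sqrt{1-\theta})^2}\le4m\theta^2.\label{eq:p2}
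\end{align}

The laws $P_i$ and $Q$ differ only on outcomes that contain at least one cube point and whose cube points all equal one vector $\sigma$. Write such an outcome as $(\sigma,\mathbf r,\mathbf c)$, where $\mathbf r$ lists the three rare counts. Let $\mu$ be the law of $\mathbf r$ in an active cell; its total intensity is $6m\theta$. At such an outcome,
\[
|P_i-Q|\le2^{-M}\mu(\mathbf r)|\Delta(\mathbf c)|.
\]

\emph{Two or more rare examples.} The active case alone gives $Q\ge\frac12 2^{-M}\mu(\mathbf r)\bar\pi(\mathbf c)$. These $\mathbf r$ have total $\mu$-probability $O(m^2\theta^2)$. By \eqref{eq:p2}, they contribute $O(m^3\theta^4)$ to $\chi^2=\sum(P_i-Q)^2/Q$.

\emph{One rare example.} There are two such $\mathbf r$, each with $\mu(\mathbf r)\le3m\theta$. The decoy case alone gives $Q\ge2e^{-6}\,2^{-M}p\,\pi'(\mathbf c)$. We claim that $p\,\pi'(\mathbf c)\ge\pi_0(\mathbf c)/(2e^6)$ for $\mathbf c\ne0$. If $m\ge1$, this holds because $\pi'=\pi_0$ and $p=1/2$. If $m<1$, then $p=m/2$ and $\pi_0(\mathbf c)/\pi'(\mathbf c)=e^{6-6m}m^{\|\mathbf c\|_1}\le e^6m$. Since $\Delta(0)=0$, \eqref{eq:p1} shows that these outcomes also contribute $O(m^3\theta^4)$.
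\end{proof}

The cells are independent given $i$. So for small $c_1$, the data from any set of cells has KL divergence at most $(\ln M)/6$ from the corresponding power of $Q$. It follows that $i$ cannot be guessed from such data with probability greater than $3/4$. Indeed, under $Q$ every guess is correct with probability $1/M$. By data processing, success probability $3/4$ would require divergence at least $\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/M))$, and this exceeds $(\ln M)/6$ for all $M\ge2$.

The learner may output a classifier outside $\cH$, so one more step is needed. Fix a cell $z$ and condition on its being active, with vector $\sigma$. Modify the experiment by deleting the rare examples of this cell and redrawing its common counts from $\bar\pi$. By \eqref{eq:p2} and Cauchy--Schwarz, this changes the joint law of $(i,\sigma,\text{data})$ by at most $6m\theta+\sqrt{m\theta^2}\le6c_1+\sqrt{c_1}$ in total variation.

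In the modified experiment, $\sigma$ is uniform and independent of $i$ and the data. Condition on the data and the learner's randomness. Let $f:\{\pm1\}^M\to\{\pm1\}$ be the output on the cube of cell $z$, and let $\eta$ be the posterior of $i$. By Cauchy--Schwarz and Bessel's inequality, the conditional mean of $f(\sigma)\sigma_i$ is
\[
\sum_j\eta_j\,\mathbf E_\sigma[f(\sigma)\sigma_j]\le\|\eta\|_2\le\sqrt{\max_j\eta_j}.
\]
The mean of $\max_j\eta_j$ is the best probability of guessing $i$, which is at most $3/4$. So in the original experiment the learner errs at $(z,\sigma)$ with probability at least
\[
\tfrac12\big(1-\sqrt{3/4}\big)-6c_1-\sqrt{c_1}\ge\tfrac1{20}.
\]

Each cell is active with probability at least $1/2$. Hence, with probability at least $1/80$, the learner errs at the cube points of at least $k/80$ active cells. The expected training mass of a cell is at most $6m(1+\theta)+p(6m'+6)\le13m$. By Lemma \ref{lem:cells} and Markov's inequality, the total true mass is at most $26000\,km$ with probability at least $0.999$. So with probability at least $0.0115$,
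\[
\exc\ge\frac{(k/80)(m\theta/4)}{26000\,km}>\epsilon .
\]
This proves the lower bound in \eqref{eq:vc}. If $v=\infty$, it applies to every $k$. \qed

\subsection{A Family That Needs $v/\epsilon$ Examples}\label{sec:coord}
We prove Theorem \ref{thm:vc}(a). Let $K=2^{v-1}$ and $\cZ=\{\pm1\}^K$. Let $\cG$ consist of the $2^v$ groups $\{z:z_j=+1\}$ and $\{z:z_j=-1\}$. So the bias depends on one of $K$ binary attributes, and the learner does not know which. This family shatters the rows of the $v\times K$ matrix whose columns are all the sign vectors beginning with $+1$. Its VC dimension is therefore $v$. We may assume $v\ge7$, since otherwise the bound $d/\epsilon^2$ suffices.

Take $M=2$ and $m=1$. In instance $(i,j)$, every $z$ is an active cell with vector $\sigma(z)=(z_j,-z_j)$. The harmed group lies in $\cG$, and $z$ is uniform under $P$. The law of $(\xi,y)$ is the same in every instance. Let $Q$ be the product of that law with a uniform $z$.

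One training example has density $1+z_jf_i(\xi,y)$ with respect to $Q$. Here $|f_i|$ equals $1$ at cube points, $\theta$ at positive common examples, and $0$ elsewhere. In particular $\E_Qf_i^2\le\theta$.

Append to the $n$ training examples an unlabeled test point $(z,\sigma(z))$ with $z$ uniform. It has density $1+z_j\xi_1$ with respect to the product of its marginals. Choose $j$ uniformly. The product of the densities for two different values of $j$ has mean $1$. So for each $i$, the $\chi^2$ divergence of the resulting mixture from the reference law is
\[
\frac{2(1+\E_Qf_i^2)^n-1}{K}\le\frac{2e^{n\theta}}K .
\]
If $n\le(\ln K)/(2\theta)$, this is at most $2/\sqrt K\le1/4$. The mixtures for $i=1$ and $i=2$ are then within total variation distance $1/2$.

The classifiers $h_1$ and $h_2$ disagree on the test point, so labeling it correctly determines $i$. For uniform $i$, the learner therefore errs there with probability at least $1/4$. With probability at least $1/8$, it errs in at least an eighth of the cells. Each cell has true mass at most $14$, so in that case $\exc\ge\theta/448>\epsilon$. Hence $\Omega(v/\epsilon)$ examples are needed. \qed

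The same calculation proves the claim about auditing in Section \ref{sec:behavior}. Delete the rare points. The classifier that accepts only $\oplus$ then has true positive rate $1/2$ in every cell under $Q$, and $(1-\theta z_j)/2$ in instance $(1,j)$. Now $\E_Qf_1^2\le\theta^2$, so the $\chi^2$ divergence is at most $e^{n\theta^2}/K$. Telling the two cases apart takes $\Omega(v/\epsilon^2)$ examples.

\section{Conclusion}
Equal Opportunity recovers the Bayes optimal classifier without being told who was harmed. It does so for every family of possible groups of finite VC dimension, and no learner can do so uniformly for any other family. Up to logarithms, the missing diagnosis costs no extra data until that dimension reaches $d/\epsilon$, and beyond that point it costs every learner. The learner neither identifies the bias nor certifies that its output is fair. It enforces one constraint for each comparison between hypotheses.

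The results rest on the premise that the best classifier is fair, or nearly so. This is a view about the world in the sense of \cite{FSV}, and biased data alone cannot confirm it. Our learner also examines all pairs of hypotheses. We do not know whether the same sample size can be reached with few calls to optimization oracles for $\cH$ and $\cW$. Nor do we know which property of a family places it between the two bounds in \eqref{eq:vc}.

\begin{thebibliography}{99}
\bibitem{BFRSW} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. \emph{Journal of the ACM}, 2013.
\bibitem{BFHPS} G. Blanchard, M. Flaska, G. Handy, S. Pozzi and C. Scott. Classification with asymmetric label noise: consistency and maximal denoising. arXiv:1303.1208.
\bibitem{BOSS} A. Blum, P. Okoroafor, A. Saha and K. Stangl. On the vulnerability of fairness constrained learning to malicious noise. \emph{AISTATS}, 2024. arXiv:2307.11892.
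\bibitem{BS} A. Blum and K. Stangl. Recovering from biased data: can fairness constraints improve accuracy? \emph{FORC}, 2020. arXiv:1912.01094.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.
\bibitem{CCD} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 2018.
\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DGKPP} I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. \emph{STOC}, 2021. arXiv:2009.06540.
\bibitem{DK} I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
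\bibitem{FS} D. Foster and V. Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 2023. arXiv:1901.09036.
\bibitem{FSV} S. Friedler, C. Scheidegger and S. Venkatasubramanian. On the (im)possibility of fairness. arXiv:1609.07236.
\bibitem{HPS} M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. \emph{NeurIPS}, 2016.
\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{JN} H. Jiang and O. Nachum. Identifying and correcting label bias in machine learning. \emph{AISTATS}, 2020.
\bibitem{KNRW} M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. \emph{ICML}, 2018. arXiv:1711.05144.
\bibitem{KR} J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. \emph{ITCS}, 2018.
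\bibitem{KL} N. Konstantinov and C. Lampert. Fairness-aware PAC learning from corrupted data. \emph{Journal of Machine Learning Research}, 2022.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MMYS} S. Maity, D. Mukherjee, M. Yurochkin and Y. Sun. Does enforcing fairness mitigate biases caused by subpopulation shift? \emph{NeurIPS}, 2021. arXiv:2011.03173.
\bibitem{MPV} A. Mehrotra, B. Pradelski and N. Vishnoi. Selection in the presence of implicit bias: the advantage of intersectional constraints. \emph{FAccT}, 2022.
\bibitem{MSBCB} L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon and A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867.
\bibitem{SD} M. Sharma and A. Deshpande. How far can fairness constraints help recover from biased data? \emph{ICML}, 2024. arXiv:2312.10396.
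\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WLL} J. Wang, Y. Liu and C. Levy. Fair classification with group-dependent label noise. \emph{FAccT}, 2021. arXiv:2011.00379.
\end{thebibliography}

\end{document}
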